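# Mendelian Randomization with Many Pleiotropic Pathways: How Few Valid Instruments Suffice?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mendelian randomization (MR) is vulnerable to genetic instruments that reach the outcome through confounders. Xu and Li (2024) proposed to recognize the valid instruments as the least dispersed group, and analyzed this rule for Gaussian or individually detectable invalid effects. We study the rule without either restriction, for any fixed number of exposures. The $p$ instruments are independent and may all be weak, and their summary statistics have Gaussian errors with known covariance. Each relevant instrument lies on one unbiased pathway or on one of at most $K$ biased pathways. Within a pathway, outcome effects are linear in exposure effects, up to i.i.d. direct effects of unknown law. We assume that the biased pathways differ from the unbiased one by fixed margins in slope and in excess variance, together with moment and nondegeneracy conditions. With $v$ instruments on the unbiased pathway, we construct an estimator and a finite-sample confidence set with error at most $\exp\{CK^4\log(2K)\}\sqrt p/v$. For fixed $K$, unit noise and $v\le p/4$, the minimax error has order $\min\{1,\sqrt p/v\}$. Thus $p^{1/2+o(1)}$ valid instruments suffice when $K\le(\log p)^a$ with $a<1/4$. In contrast, when $K=\lceil3\log p\rceil$, no method is uniformly consistent with $O(p/\log^2p)$ valid instruments.

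**Keywords:** Correlated pleiotropy; Instrumental variable; Mendelian randomization; Minimax rate; Weak instruments.

## 1 Introduction

Mendelian randomization (MR) uses genetic variants as instrumental variables (IVs) to learn causal effects from observational data. Genome-wide association studies (GWAS) supply thousands of candidate IVs. Most are weak, and many affect the outcome by routes other than the exposure. A heritable confounder is especially harmful, because the variants acting through it point to a common wrong answer and can outnumber the valid IVs.

Xu and Li (2024) observed that such a group can still be exposed. Its members carry direct effects of their own, so they agree less closely than valid IVs do. The causal effect is then the sharpest peak among the ratio estimates, even if it is not the highest. They suggested that this needs only a nonzero variance of the invalid effects, and left general distributions and multiple exposures for future work. We ask how many valid IVs the principle requires in those settings.

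### 1.1 Model set-up

There are $m$ exposures and $p$ IVs. Let $\gamma_{D,j}\in\mathbb R^m$ and $\gamma_{Y,j}\in\mathbb R$ be the effects of IV $j$ on the exposures and on the outcome. The linear constant-effects model gives
$$\gamma_{Y,j}=\beta^\top\gamma_{D,j}+\pi_j,\qquad j=1,\dots,p,$$
where $\beta\in\mathbb R^m$ is the causal effect and $\pi_j$ is the invalid effect.

The IVs are partitioned into unknown sets $\mathcal G_0,\dots,\mathcal G_K$ and $\mathcal G_{\rm null}$, where $K\ge1$. Any set except $\mathcal G_0$ may be empty. For $j\in\mathcal G_k$,
$$\gamma_{Y,j}=b_k^\top\gamma_{D,j}+\xi_j,\qquad \xi_j\sim F_k,\qquad b_0=\beta. \tag{1}$$
For $j\in\mathcal G_{\rm null}$, we have $\gamma_{D,j}=0$ and $\gamma_{Y,j}=\xi_j$, whose law may depend on $j$. The $\xi_j$ are independent. The partition and the $\gamma_{D,j}$ are fixed unknowns, so membership may depend on IV strength.

We call $\mathcal G_0$ the unbiased pathway and $\mathcal G_1,\dots,\mathcal G_K$ the biased pathways. If $F_0$ is the point mass $\delta_0$, the IVs in $\mathcal G_0$ are valid. Write $w_k=|\mathcal G_k|/p$ and $\sigma_k^2=\mathrm{Var}(F_k)$. Let $H_k$ be the empirical distribution of $\{\gamma_{D,j}\}_{j\in\mathcal G_k}$, and let $\theta$ collect all the unknowns.

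The motivating example of Xu and Li (2024) has $K=1$, $F_0=\delta_0$ and $F_1$ Gaussian. Balanced pleiotropy is the case where $F_0$ is a centered Gaussian and all biased pathways are empty.

### 1.2 Existing identifiability assumptions

One group of assumptions makes the invalid effects unrelated to IV strength (Bowden et al., 2015; Zhao et al., 2020; Ye et al., 2021). Under balanced pleiotropy these allow $\sqrt p$-consistent estimation with many weak IVs. They generally fail when a biased pathway is present.

A second group requires the valid IVs to form a majority or a plurality (Bowden et al., 2016; Hartwig et al., 2017; Guo et al., 2018). Later work addresses selection error and multiple exposures within this framework (Guo, 2023; Burman et al., 2026; Mei et al., 2026). Leaving the invalid effects unrestricted is costly when they are comparable to the noise. Even in a Gaussian location model, a constant fraction of arbitrary shifts permits only a logarithmic rate (Kotekal and Gao, 2024).

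A third group fits Gaussian mixtures to the genetic effects or their ratios (Qi and Chatterjee, 2019; Morrison et al., 2020; Foley et al., 2021). Model (1) keeps the mixture structure and drops the Gaussian form. It is a mixture of regressions with unspecified errors. With observed covariates, such mixtures have been studied by Hunter and Young (2012), Ma et al. (2018), and Kitamura and Laage (2018), who also allow covariate-dependent weights. Those results concern a fixed mixture. Here the covariate is observed with noise as large as itself, the component of interest may have vanishing weight, and the number of components may grow.

The closest work is Xu and Li (2024). Their results for plurality and directional pleiotropy assume at least $\sqrt p$ valid IVs. They also require every invalid effect, or its mean, to exceed a multiple of $\sqrt{\log p}$ standard errors. Their results for balanced and directional pleiotropy assume Gaussian invalid effects.

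### 1.3 Rationale and our findings

With weak IVs the peaks overlap, and individual IVs cannot be classified reliably. We therefore work with joint moments of $(\gamma_{D,j},\gamma_{Y,j})$, which can be estimated without bias. For one exposure there are about $q^2/2$ moments of degree at most $q$, while a pathway contributes only about $2q$ free parameters to them. So a few pathways should be unable to imitate one with a different slope.

This count is only a guide. Biased pathways may have nearly equal slopes and may nearly cancel between two candidate models, and they may far outweigh the valid IVs. Our main result, Theorem 1, holds uniformly over these possibilities. If two models satisfy the conditions of Section 3, each with at least $v$ IVs on its unbiased pathway, then
$$\frac vp\,|\beta-\beta'|\le e^{CK^4\log(2K)}\times\text{(distance between their moments of degree at most }40(K+1)^3).$$
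The conditions require moment bounds, nondegenerate strengths, and fixed margins in slope and variance between the unbiased pathway and the others.

We also prove that exponential growth in $K$ cannot be avoided. For unit noise and $v\le p/4$, the two results give the following picture.

| Biased pathways | Minimax error | Valid IVs needed for uniform consistency |
|---|---|---|
| $K$ fixed | $\asymp\min\{1,\sqrt p/v\}$ | $v\gg\sqrt p$ is necessary and sufficient |
| $K\le(\log p)^a$, $a<1/4$ | $p^{o(1)}\min\{1,\sqrt p/v\}$ | $p^{1/2+o(1)}$ |
| $K=\lceil3\log p\rceil$ | $\ge c\min\{1,\,p/(v\log^2p)\}$ | $v\gg p/\log^2p$ is necessary |

### 1.4 Notations and organization

We write $|\cdot|$ for the Euclidean norm or the size of a set. For a polynomial $P$, $\|P\|$ is the sum of the absolute values of its coefficients. For a vector of polynomials it is the sum of the norms of the entries. The standard normal density is $\phi$, and $\mathrm i=\sqrt{-1}$. We write $a_p\gg b_p$ if $a_p/b_p\to\infty$. Unless stated otherwise, constants $c,C$ depend only on $m$ and the constant $L$ in Section 3.

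Section 2 gives the method, Section 3 states the guarantees, and Section 4 discusses their limits. All proofs are in the Supplement that follows.

## 2 Moment-based method for MR

We observe $\hat\gamma_j=(\hat\gamma_{D,j},\hat\gamma_{Y,j})$, a Gaussian estimate of $\gamma_j=(\gamma_{D,j},\gamma_{Y,j})$ with known covariance $\Sigma_j$. Set
$$q=40(K+1)^3.$$
Consider all monomials $x^\nu y^r$ in $(x,y)\in\mathbb R^m\times\mathbb R$ of total degree at most $q$ with $\nu\ne0$. Define
$$M_{\nu,r}(\theta)=\frac1p\sum_{j=1}^p\mathbb E\big[\gamma_{D,j}^\nu\gamma_{Y,j}^r\big]=\sum_{k=0}^Kw_k\iint x^\nu(b_k^\top x+e)^r\,dF_k(e)\,dH_k(x). \tag{2}$$
The IVs in $\mathcal G_{\rm null}$ drop out because $\nu\neq0$.

Let $Z_j=(Z_{D,j},Z_{Y,j})\sim N(0,\Sigma_j)$ be auxiliary variables, and put
$$\widehat M_{\nu,r}=\frac1p\sum_{j=1}^p\mathbb E_{Z}\big[(\hat\gamma_{D,j}+\mathrm iZ_{D,j})^\nu(\hat\gamma_{Y,j}+\mathrm iZ_{Y,j})^r\big]. \tag{3}$$
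Each summand is a real Hermite polynomial in $\hat\gamma_j$, and $\widehat M$ is unbiased for $M(\theta)$.

### 2.1 Proposed algorithm

Let $\Theta(v)$ be the set of $\theta$ that satisfy Conditions 2 and 3 below and have $|\mathcal G_0|\ge v$. Let
$$S^2=2(q+1)^{m+1}(4+4L)^{2q}(m+1+2q)^{Lq}.$$

> **Algorithm 1.**
>
> **Input:** $\{\hat\gamma_j,\Sigma_j\}_{j\le p}$, the bounds $K$ and $L$, an integer $v\ge1$, and $\alpha\in(0,1)$.
>
> **Step 1.** Compute $\widehat M$ from (3).
>
> **Step 2.** Form the confidence set $\widehat{\mathcal B}=\{b:\widehat Q(b)\le S^2/\alpha\}$, where
> $$\widehat Q(b)=\inf\big\{p\,|\widehat M-M(\theta')|^2:\ \theta'\in\Theta(v),\ \beta(\theta')=b\big\}.$$
>
> **Step 3.** Choose $\hat\theta\in\Theta(v)$ that minimizes $|\widehat M-M(\cdot)|$ to within $p^{-1/2}$. Report $\hat\beta=\beta(\hat\theta)$.

Step 3 can be made measurable by searching a fixed countable set whose moment vectors are dense.

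**Remark 1.** Projecting Hermite-corrected moments onto a model is the denoised method of moments of Wu and Yang (2020). For one exposure, independent samples and equal standard errors, $\widehat M_{1,1}/\widehat M_{2,0}$ is the debiased estimator of Ye et al. (2021). Our contribution is to show that the projection determines $\beta$ stably in model (1).

**Remark 2.** As in Xu and Li (2024), each candidate effect receives a goodness-of-fit test. Our statistic uses all IVs and selects none, so no correction for selection is needed.

## 3 Theoretical justifications for Algorithm 1

Fix $L\ge2$. All effects are expressed in a common unit, such as a typical standard error.

**Condition 1 (Gaussian noises).** The errors $\hat\gamma_j-\gamma_j\sim N(0,\Sigma_j)$ are independent of one another and of the $\xi_j$. Each $\Sigma_j$ is known and has eigenvalues at most $L$.

This allows unequal standard errors and known correlation from overlapping samples.

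**Condition 2 (Moments and IV strength).** For every $j$, $\mathbb E|\xi_j|^{2q}\le q^{Lq}$. For every nonempty pathway, $|b_k|\le L$, $\int|x|^{2q}dH_k\le q^{Lq}$, and
$$\int P^2\,dH_k\ge q^{-Lq}\|P\|^2\quad\text{for all real polynomials $P$ of degree at most }q/2. \tag{4}$$

Inequality (4) is a higher-order version of a lower bound on the average IV strength. It requires the strengths within a pathway to vary, and to do so in all $m$ directions. It holds with high probability for a sufficiently large sample from a bounded density with exponential tails (Lemma 4). In particular, every IV may have an $F$-statistic of order one. The $F_k$ need not be symmetric, centered or continuous.

**Condition 3 (Biased pathways are more uncertain).** For every nonempty $\mathcal G_k$ with $k\ge1$,
$$|b_k-\beta|\ge1/L\qquad\text{and}\qquad\sigma_k^2\ge\sigma_0^2+1/L.$$

No individual $\pi_j$ has to be detectable. The biased pathways may have equal or nearly equal slopes, and each may be much larger than $\mathcal G_0$.

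### 3.1 Conclusions on identification and inference

**Theorem 1 (Stable identification from finitely many moments).** *Let $\theta$ and $\theta'$ satisfy Conditions 2 and 3, with $\sigma_0^2\le\sigma_0'^2+1/(2L)$. Then*
$$w_0\,|\beta-\beta'|\le e^{CK^4\log(2K)}\,|M(\theta)-M(\theta')|.$$

Any two models satisfy the variance hypothesis in at least one order, so equal moments force $\beta=\beta'$. The bound is linear in the moment distance, even when $K$ overstates the number of pathways. It does not involve the weights of the biased pathways or the gaps between their slopes.

**Theorem 2 (Estimation and finite-sample inference).** *Assume Condition 1. For all $p$ and $K$ and every $\theta\in\Theta(v)$, Algorithm 1 satisfies $\mathbb P(\beta\in\widehat{\mathcal B})\ge1-\alpha$ and*
$$\mathbb E|\hat\beta-\beta|+\sqrt\alpha\;\mathbb E\big[\mathrm{diam}(\widehat{\mathcal B})\big]\le e^{CK^4\log(2K)}\,\frac{\sqrt p}{v}. \tag{5}$$
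*If $\sigma_0^2\le1/(2L)$, in particular if the IVs in $\mathcal G_0$ are valid, then (5) holds with $|\mathcal G_0|$ in place of $v$.*

When $\mathcal G_0$ is valid, one may therefore run the algorithm with $v=1$. Both the estimator and the confidence set then adapt to the unknown number of valid IVs. For fixed $K$, any fixed positive fraction of valid IVs gives the rate $p^{-1/2}$.

### 3.2 Further results on the necessary number of valid IVs

Let $\Theta_0(v)=\{\theta\in\Theta(v):F_0=\delta_0\}$.

**Theorem 3 (Lower bound).** *There are $L_0$, $p_0$ and $c>0$, depending only on $m$, with the following property. Suppose that $L\ge L_0$, $p\ge p_0$, $\Sigma_j=I$ for all $j$, $1\le K\le\log^2p$ and $1\le v\le p/4$. Then every estimator $\tilde\beta$ satisfies*
$$\sup_{\theta\in\Theta_0(v)}\mathbb E|\tilde\beta-\beta|\ge c\min\Big\{1,\ e^{K/6}\frac{\sqrt p}{v},\ \frac{p}{v\log^2p}\Big\}. \tag{6}$$
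*The same bound holds for the largest expected diameter of any confidence set with coverage at least $3/4$ on $\Theta_0(v)$.*

Since $|\hat\beta-\beta|\le2L$, Theorems 2 and 3 give the table in Section 1.3 for every fixed $L\geq L_0$. For $K=1$, the models used to prove (6) have Gaussian strengths and Gaussian direct effects. So for fixed $K$, leaving these distributions unspecified costs only a constant factor.

## 4 Discussion

In model (1), the sharpest-peak principle needs neither Gaussian pleiotropy nor individually detectable invalid IVs. It does need the number of pathways to be limited. With a bounded number, the count $\sqrt p$ assumed by Xu and Li (2024) is the exact threshold for consistency. With about $3\log p$ pathways, uncertain groups can jointly hide a sharp one, unless the valid IVs number $p$ up to logarithmic factors.

Several questions remain. The logarithm of the cost of $K$ pathways lies between orders $K$ and $K^4\log K$, and we have not closed this gap. Algorithm 1 shows what is statistically possible, but its constants are far too conservative for direct use. We provide no efficient implementation, limit distribution or numerical study. Our model also does not contain every setting of Xu and Li (2024), who allow arbitrary well-separated invalid means and sub-Gaussian errors. Finally, the results do not cover linkage disequilibrium, or a second pathway whose slope is arbitrarily close to $\beta$.

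## Supplement: Proofs

Lemmas 1 and 2 prove stability when the strength distributions are replaced by polynomial weights. Lemma 3 transfers this to the actual distributions using only their moments.

Two classical ideas enter Lemma 1: interpolation as in Turán's power-sum method (Turán, 1984), and elimination by Wronskians (Voorhoeve and van der Poorten, 1975). Exact functional equations related to ours were studied by Laczkovich (2004).

### A.1 Preliminaries

Put
$$N=2K+2\ge4,\qquad R=N^2,\qquad n=2N^3,\qquad\text{so that }q=5N^3.$$
Write $X\lesssim Y$ if $X\le\exp(CN^4\log N)\,Y$. We use two standard facts about polynomials with complex coefficients.

**(P1)** $\|PQ\|\le\|P\|\|Q\|\le2^s\|PQ\|$, where $s$ is the sum of the partial degrees of $PQ$ (Mahler, 1962).

**(P2)** Let $E\subset\{x\in\mathbb R^m:|x|\le\rho\}$ have volume at least $c>0$. If $\deg P\le s$ with $s\geq1$, then $\|P\|\le e^{Cs}\sup_E|P|$, where $C=C(m,\rho,c)$. This combines the Remez inequality (Brudnyi and Ganzburg, 1973) with the usual bound on coefficients by the supremum over a cube.

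All polynomials in A.2–A.4 have degree $O(N^4)$. Hence (P1), (P2), and differentiating at most $N$ times each cost a factor $\lesssim1$.

### A.2 Separating groups of slopes

**Lemma 1.** *Let $f_k(x)=P_k(x)e^{\lambda_kx}$ for $k=1,\dots,N'$, where $N'\le N$. Suppose the $P_k$ are nonzero univariate polynomials of degree at most $n$, and the $\lambda_k\in\mathbb C$ are distinct with $|\lambda_k|\le2L$. Let $I$ be a set of indices such that $|\lambda_k-\lambda_l|\ge\delta$ for $k\in I$ and $l\notin I$, where $N^{-C}\le\delta\le1$. Then there is a set $E\subset[-1,1]$ of measure at least $1$ on which the Wronskian of $f_1,\dots,f_{N'}$ does not vanish, and on which every $f=\sum_kc_kf_k$ satisfies*
$$\Big|\sum_{k\in I}c_kf_k(x)\Big|\lesssim\max_{0\le i<N'}|f^{(i)}(x)|.$$

*Proof.* Let $J=N'(n+1)\le3N^4$. We first prove the bound with $J$ derivatives, then reduce their number to $N'$.

*Step 1.* Let $\chi(z)=\prod_k(z-\lambda_k)^{n+1}$. Let $\Omega$ be the union of the open discs of radius $\delta/2$ centered at $\lambda_k$, $k\in I$. Define
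$$\Pi(z)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}\frac{\chi(\zeta)-\chi(z)}{(\zeta-z)\chi(\zeta)}\,d\zeta .$$
This is a polynomial of degree less than $J$. Off $\partial\Omega$, the difference $\Pi-1_\Omega$ is $\chi$ times a holomorphic function, so it vanishes to order at least $n+1$ at each $\lambda_k$. Therefore $\Pi(\partial)f=\sum_{k\in I}c_kf_k$.

On $\partial\Omega$ we have $|\chi|\ge(\delta/2)^J$. The contour has length at most $N\pi$, and the coefficients in $z$ of $(\chi(\zeta)-\chi(z))/(\zeta-z)$ are at most $(1+2L)^{2J}$ in modulus. Thus $\|\Pi\|\lesssim1$, and
$$\Big|\sum_{k\in I}c_kf_k(x)\Big|\lesssim\max_{i<J}|f^{(i)}(x)|. \tag{7}$$

*Step 2.* Let $W_0=1$ and let $W_i=\mathrm{Wr}(f_1,\dots,f_i)$ be the successive Wronskians. The $f_k$ are analytic and linearly independent. So $W_i$ is $e^{(\lambda_1+\dots+\lambda_i)x}$ times a nonzero polynomial of degree at most $J$. Together the $W_i$ have at most $NJ$ zeros.

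Put $\rho=1/(4NJ)$. Let $E$ consist of the points of $[-1,1]$ at distance at least $2\rho$ from all these zeros. Its measure is at least $2-4\rho NJ=1$.

Fix $x\in E$ and put $A=\max_{i<N'}|f^{(i)}(x)|$. On the disc $|z-x|\le\rho$, the functions
$$r_i=W_i'/W_i-W_{i-1}'/W_{i-1}$$
are holomorphic and bounded by $2L+2J/\rho$. Set $g_0=f$ and $g_i=(\partial-r_i)g_{i-1}$. By induction, $g_i=\mathrm{Wr}(f_1,\dots,f_i,f)/W_i$, because both sides are monic differential operators of order $i$, applied to $f$, that annihilate $f_1,\dots,f_i$. In particular $g_{N'}=0$.

For $i<N'$, the value $g_i(x)$ is unchanged if $f$ is replaced by its Taylor polynomial of degree $N'-1$ at $x$. That polynomial is bounded by $eA$ on the disc. Apply the operators $\partial-r_i$ in turn, shrinking the radius by $\rho/N$ each time. Cauchy's estimate gives
$$|g_i(x)|\le eA\,(N/\rho+2L+2J/\rho)^N\lesssim A .$$

Now apply Gronwall's inequality to the system $g_{i-1}'=r_ig_{i-1}+g_i$ along rays from $x$. It gives
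$$\sup_{|z-x|\le\rho}|f(z)|\le e^{(1+2L)\rho+2J}\max_{i<N'}|g_i(x)|\lesssim A.$$
Hence $|f^{(i)}(x)|\lesssim i!\,\rho^{-i}A\lesssim A$ for $i<J$. Combining this with (7) proves the lemma. ∎

From now on, consider a list of $N'\le N$ pathways $(b_k,H_k,F_k)$, each satisfying the bounds in Condition 2. Define a polynomial matrix $V$ by
$$V_{rk}(x)=\frac1{r!}\int(b_k^\top x+e)^r\,dF_k(e),\qquad0\le r\le R,\quad1\le k\le N'.$$

**Lemma 2.** *Suppose $|b_k-b_l|\ge1/(LN)$ whenever $k\in I$ and $l\notin I$. Let $P=(P_1,\dots,P_{N'})^\top$ be real polynomials on $\mathbb R^m$ of degree at most $n$.*

*(a) For $r\le2$ and $0<\epsilon\le1$,*
$$\Big\|\sum_{k\in I}V_{rk}P_k\Big\|\lesssim\epsilon^{-1}\|VP\|+\epsilon\sum_{k\in I}\|P_k\|.$$

*(b) If $I=\{1,2\}$, then $|b_1-b_2|\,\|P_1\|\lesssim\|VP\|$.*

*Proof.* Let $B_k(t)=\sum_{r\le R}(t^r/r!)\int e^r\,dF_k(e)$. Then $B_k(0)=1$, and by Condition 2 and Jensen's inequality its $r$-th coefficient is at most $N^{Cr}$ in modulus. The recursion for the coefficients of the power series $1/B_k$ gives the same bound with a larger $C$. Put
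$$\Psi(x,t)=\sum_kP_k(x)B_k(t)e^{tb_k^\top x},$$
and let $\Psi_I$ be the same sum over $k\in I$. Let $[\,\cdot\,]$ denote the Taylor polynomial in $t$ of degree $R$. The coefficient of $t^r$ in $[\Psi]$ is $(VP)_r$, so $\|[\Psi]\|=\|VP\|$.

*Reduction to one variable.* A union bound over a uniformly random direction gives a unit vector $u$ with $|u^\top(b_k-b_l)|\ge c|b_k-b_l|/N^2$ for all $k,l$. By (P2), there is a point $x_0$ in the unit ball at which the polynomial on the left of (a) or (b) has absolute value $\gtrsim$ its norm.

Restrict all polynomials to the line $x_0+\mathbb Ru$. The left norm decreases by a factor $\lesssim1$, and each norm on the right increases by a factor at most $2^{n+R}$. The slopes become $u^\top b_k$. Each $B_k$ is multiplied by $e^{tb_k^\top x_0}$, which preserves its constant term and the form of its coefficient bounds.

We may therefore assume $m=1$, with separation at least $N^{-C}$. Both inequalities are continuous in $(P_k,b_k)$. So we may also assume that all $P_k\ne0$ and that the $b_k$ are distinct, with $|b_k|\le2L$.

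*A projection identity.* Define
$$\mathcal A=\big((\partial_x+b_kt)^iP_k(x)\big)_{0\le i<N',\,1\le k\le N'},\qquad\mathcal W=\det\mathcal A .$$
Let $(\mathcal N_i)_{i<N'}$ be the row vector $(P_k1\{k\in I\})_k$ multiplied by $\mathrm{adj}(\mathcal A)$. These are polynomials in $(x,t)$ of degree $O(N^4)$. Moreover,
$$\deg_t\mathcal W\le d:=N(N-1)/2,$$
a bound that does not involve $n$. For $f=\sum_kc_kP_ke^{b_kxt}$, Cramer's rule gives
$$\mathcal W\sum_{k\in I}c_kP_ke^{b_kxt}=\sum_{i<N'}\mathcal N_i\,\partial_x^if. \tag{8}$$

Fix a complex $t$ with $|t|=1$, and apply Lemma 1 with $\lambda_k=b_kt$. At each $x\in E$ the matrix $\mathcal A$ is invertible, so the $c_k$ can be chosen to make $(\partial_x^if)_{i<N'}$ any coordinate vector. Thus $|\mathcal N_i(x,t)|\lesssim|\mathcal W(x,t)|\le\|\mathcal W\|$ on $E$. By (P2) in $x$ and Cauchy's formula in $t$, we get $\|\mathcal N_i\|\lesssim\|\mathcal W\|$. Also $\mathcal W\neq0$.

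Take $c_k=B_k(t)$ in (8) and truncate in $t$. This gives
$$\|[\mathcal W\Psi_I]\|\lesssim\|\mathcal W\|\,\|VP\|. \tag{9}$$

*Part (a).* Write $U=[\Psi_I]=\sum_rU_r(x)t^r$. Then $\|U\|\lesssim\sum_{k\in I}\|P_k\|$, and we must bound $\|U_r\|$ for $r\le2$. For $0<\rho\le1$, let $\|Q\|_\rho=\|Q(x,\rho t)\|$. By (P1), and since $[\mathcal WU]=[\mathcal W\Psi_I]$,
$$\rho^{d+2}\|\mathcal W\|\|U_r\|\le\|\mathcal W\|_\rho\|U\|_\rho\lesssim\|\mathcal WU\|_\rho\le\|[\mathcal W\Psi_I]\|+\rho^{R+1}\|\mathcal W\|\|U\|.$$
We have $R+1\ge2(d+2)$. Choosing $\rho^{d+2}=\epsilon$ and using (9) proves (a).

*Part (b).* Let $\eta=b_2-b_1$ and $T=\mathcal WP_2$. Multiplying $\mathcal W\Psi_I$ by the power series $e^{-b_1xt}/B_1(t)$ gives
$$Y=\mathcal WP_1+Te^{\eta xt}B_2(t)/B_1(t).$$
The truncated multiplier has norm $\lesssim1$, so $\|[Y]\|\lesssim\|\mathcal W\|\|VP\|$ by (9).

The operator $\mathcal D=T\partial_x-(\partial_xT+\eta tT)$ annihilates the second term of $Y$. Hence
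$$\mathcal DY=\mathcal W^2\,(P_2P_1'-P_2'P_1-\eta tP_1P_2).$$
This has degree at most $2d+1\le R$ in $t$, so $\mathcal DY=[\mathcal D[Y]]$. The factor in parentheses has norm at least $|\eta|\|P_1P_2\|$. By (P1),
$$\|\mathcal W\|^2|\eta|\,\|P_1\|\|P_2\|\lesssim\|\mathcal DY\|\lesssim\|T\|\,\|[Y]\|\lesssim\|\mathcal W\|^2\|P_2\|\|VP\|.$$
Cancelling the common factors proves (b). ∎

### A.3 From polynomial weights to strength distributions

For real numbers $c_k$, let $\Delta$ be the Euclidean norm of the moment vector (2) formed from our list of pathways, with weights $c_k$ in place of $w_k$.

**Lemma 3.** *Let $\ell=(\ell_1,\dots,\ell_{N'})^\top$ be real polynomials of degree at most $2$. Let $A>0$ and $\tau_k\ge0$. Suppose that every vector $P$ of real polynomials of degree at most $n$ satisfies*
$$\|\ell^\top P\|\le A\|VP\|+\sum_k\tau_k\|P_k\|. \tag{10}$$
*If $c_k\ell_k(x)\ge\kappa_k\ge0$ for all $x$ and $k$, then*
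$$\sum_k\kappa_k\lesssim A\Delta+\sum_k\tau_k|c_k|.$$

*Proof.* We may assume that all $\tau_k>0$, by increasing them and then passing to the limit. Define
$$G=A^2V^\top V+\mathrm{diag}(\tau_k^2),\qquad W=\det G,\qquad P=\mathrm{adj}(G)\,\ell .$$
The matrix $G(x)$ is positive definite for real $x$, so $W\ne0$. Its entries have degree at most $2R$, so $W$ and $P$ have degree at most $2NR=n$.

Since $GP=W\ell$, at every real $x$ we have
$$A^2|V(x)P(x)|^2+\sum_k\tau_k^2P_k(x)^2=W(x)\,\ell(x)^\top P(x).$$
Let $X$ be the right side of (10) for this $P$. Applying (P2) on the unit ball and then (10) gives $X^2\lesssim\|W\|\|\ell^\top P\|\le\|W\|X$. Thus $X\lesssim\|W\|$.

Put $a=A^2VP$. The identity $GP=W\ell$ and the bound on $X$ give
$$W\ell_k=\sum_{r\le R}a_rV_{rk}+\tau_k^2P_k,\qquad\|a\|\lesssim A\|W\|,\qquad\|\tau_k^2P_k\|\lesssim\tau_k\|W\|.$$
Multiply this identity by $c_kx_1^2W$, integrate against $H_k$, and sum over $k$. We bound the three resulting terms.

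Since $\deg(x_1W)\le n+1\le q/2$, inequality (4) shows that the left side is at least $q^{-Lq}\|W\|^2\sum_k\kappa_k$.

The first term on the right is
$$\sum_kc_k\iint Q(x,b_k^\top x+e)\,dF_k(e)\,dH_k(x),\qquad Q(x,y)=x_1^2W(x)\sum_{r\le R}a_r(x)\frac{y^r}{r!}.$$
The polynomial $Q$ is divisible by $x_1$ and has degree at most $2+2n+2R\le q$. So this term is at most $\|Q\|\Delta\lesssim A\|W\|^2\Delta$.

By the moment bound on $H_k$, the second term on the right is $\lesssim\|W\|^2\sum_k\tau_k|c_k|$. Dividing by $\|W\|^2$ completes the proof. ∎

### A.4 Proof of Theorem 1

List the nonempty pathways of $\theta$ and $\theta'$ together. There are at most $N$ of them. Give those of $\theta$ the weights $c_k=w_k$, and those of $\theta'$ the weights $c_k=-w_k'$. Then $\Delta=|M(\theta)-M(\theta')|$.

*Case 1: $|\beta-\beta'|\le1/(2L)$.* Let $I$ consist of the two unbiased pathways. By Condition 3, every other slope is at least $1/(2L)$ away from both $\beta$ and $\beta'$. Let $\ell_k=|\beta-\beta'|$ for the unbiased pathway of $\theta$, and $\ell_k=0$ otherwise. Lemma 2(b) gives (10) with $A\lesssim1$ and all $\tau_k=0$. Lemma 3 then gives $w_0|\beta-\beta'|\lesssim\Delta$.

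*Case 2: $|\beta-\beta'|>1/(2L)$.* Divide $(0,1/(2L)]$ into $K+1$ intervals of length $1/(LN)$. One of them, say $(s,s+1/(LN)]$, contains none of the distances $|b_k'-\beta|$, $k\ge1$. Let $I$ consist of all listed pathways whose slope is within distance $s$ of $\beta$.

This set satisfies the separation hypothesis of Lemma 2. It contains the unbiased pathway of $\theta$, and all its other members are biased pathways of $\theta'$.

Let $\mu_0$ and $\sigma_0^2$ be the mean and variance of $F_0$ in $\theta$. Set $\ell_k=0$ for $k\notin I$. For $k\in I$, set
$$\ell_k(x)=\sigma_0^2+\frac1{4L}-\int(b_k^\top x+e-\beta^\top x-\mu_0)^2\,dF_k(e).$$
For the unbiased pathway of $\theta$, this equals $1/(4L)$. Every other pathway in $I$ has variance at least $\sigma_0'^2+1/L\ge\sigma_0^2+1/(2L)$, so its $\ell_k$ is at most $-1/(4L)$. These signs match those of the weights, and therefore
$$c_k\ell_k(x)\ge|c_k|/(4L)\qquad\text{for all }k\in I\text{ and all }x.$$

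Expanding the square gives $\ell_k=\sum_{r\le2}g_rV_{rk}$ for $k\in I$, where the polynomials $g_r$ do not depend on $k$ and satisfy $\|g_r\|\le N^C$. Lemma 2(a) thus gives (10) with $A\lesssim1/\epsilon$ and $\tau_k\lesssim\epsilon1\{k\in I\}$. By Lemma 3, there is $\Lambda=\exp(CN^4\log N)$ such that
$$\sum_{k\in I}|c_k|\le\Lambda\Big(\frac\Delta\epsilon+\epsilon\sum_{k\in I}|c_k|\Big)\qquad\text{for all }0<\epsilon\le1.$$
Taking $\epsilon=1/(2\Lambda)$ gives $w_0\le4\Lambda^2\Delta$. Since $|\beta-\beta'|\le2L$, we again have $w_0|\beta-\beta'|\lesssim\Delta$.

Finally, $N^4\log N\le CK^4\log(2K)$. ∎

### A.5 Proof of Theorem 2

Let $Z_j'=\hat\gamma_j-\gamma_j$. The identity $\mathbb E\exp\{z^\top(Z_j'+\mathrm iZ_j)\}=1$ holds for all $z$, and it shows that $\widehat M$ is unbiased.

By Jensen's inequality, the $j$-th summand of (3) has second moment at most $1+\mathbb E|\hat\gamma_j+\mathrm iZ_j|^{2q}$. We also have
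$$|\hat\gamma_j+\mathrm iZ_j|\le(1+L)|\gamma_{D,j}|+|\xi_j|+|Z_j'|+|Z_j|,\qquad\mathbb E|Z_j|^{2q}\le L^q(m+1+2q)^q.$$
There are at most $(q+1)^{m+1}$ moments. Independence and Condition 2 therefore give
$$p\,\mathbb E|\widehat M-M(\theta)|^2\le S^2\lesssim1.$$
Since $\widehat Q(\beta)\le p|\widehat M-M(\theta)|^2$, Markov's inequality gives the coverage statement.

For any $\theta'\in\Theta(v)$, apply Theorem 1 with the model of smaller $\sigma_0^2$ in the first position. This gives
$$|\beta-\beta'|\lesssim(p/v)\,|M(\theta)-M(\theta')|. \tag{11}$$
By the triangle inequality,
$$|\hat\beta-\beta|\lesssim\frac pv\Big(2|\widehat M-M(\theta)|+\frac1{\sqrt p}\Big),\qquad\sup_{b\in\widehat{\mathcal B}}|b-\beta|\lesssim\frac pv\Big(|\widehat M-M(\theta)|+\frac S{\sqrt{\alpha p}}\Big).$$
Taking expectations proves (5), with the convention that the empty set has diameter zero.

If $\sigma_0^2\le1/(2L)$, Theorem 1 applies with the true $\theta$ in the first position for every $\theta'$. Then (11) holds with $|\mathcal G_0|$ in place of $v$. ∎

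### A.6 Proof of Theorem 3

**Lemma 4.** *Let $H$ be the empirical distribution of $s$ independent copies of $X\in\mathbb R^m$. Suppose $X$ has density at most $A$ and $\mathbb Ee^{|X|/A}\le A$. If $L\ge L_0(A,m)$, then $H$ satisfies both requirements on $H_k$ in Condition 2 with probability at least $1-q^{-q}-C\sqrt{(q+1)^m/s}$, where $C$ is absolute.*

*Proof.* We have $\mathbb E|X|^{2q}\le A^{2q+1}(2q)!$. For large $L$, Markov's inequality shows that the moment requirement fails with probability at most $q^{-q}$.

Choose a ball, with radius depending only on $A$, that has probability at least $3/4$. By (P2), there is $C_1=C_1(A,m)$ such that, for each nonzero $P$ of degree at most $q/2$, the set $\{|P|<e^{-C_1q}\|P\|\}$ meets this ball in volume at most $1/(4A)$. That set therefore has probability at most $1/2$.

These sets are negativity sets of polynomials of degree at most $q$, so their VC dimension is at most $(q+1)^m$. The expected largest difference between their empirical and true probabilities is at most $C\sqrt{(q+1)^m/s}$ (Vershynin, 2018, Theorem 8.3.23). When that difference is at most $1/4$, we have $\int P^2dH\ge e^{-2C_1q}\|P\|^2/4$ for every such $P$. This implies (4) for large $L$, and Markov's inequality finishes the proof. ∎

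We now construct two mixtures with different causal effects and nearly equal data distributions. It suffices to do so for $m=1$. For larger $m$, append independent $N(0,1)$ coordinates to every strength and zeros to every slope.

We may assume $v\ge\sqrt p$. Indeed, the classes are nested in $v$, and the minimum in (6) is at least $1/2$ at $v=\lceil\sqrt p\rceil$ for large $p$. Put
$$w=2v/p\le1/2,\qquad r=\min\{\lfloor K/2\rfloor,\lceil2\log p\rceil\}.$$
Let $h$ be $c_0$ times the minimum in (6), where $c_0\le1/2$ is a small absolute constant. Let $u=1$ and $u'=1-h$.

*Step 1: expansion of a valid pathway.* Let $\Gamma_b$ be the law of $(X,bX)$ with $X\sim N(0,1)$. Let $f$ be the $N(0,2)$ density. With $\mathrm{He}_l$ the probabilists' Hermite polynomials, set
$$a_l=\phi\,\mathrm{He}_l/\sqrt{l!},\qquad a_{l,b}(y)=b^{-1}a_l(y/b),\qquad d_l=a_{l,u}-a_{l,u'} .$$
The Fourier transform of $a_l$ is $\hat a_l(s)=(\mathrm is)^le^{-s^2/2}/\sqrt{l!}$. This gives Mehler's expansion
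$$\widehat\Gamma_b(s,t)=e^{-(s+bt)^2/2}=\sum_{l\ge0}\hat a_l(s)\,\hat a_{l,b}(t). \tag{12}$$

Cramér's inequality states that $|\mathrm{He}_l(x)|\le1.09\sqrt{l!}\,e^{x^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17). It gives $|a_l|\le2f$. The Hermite recurrences give
$$(xa_l)'=-\sqrt{(l+1)(l+2)}\,a_{l+2}-l\,a_l,$$
and $\partial_ba_{l,b}(y)=-b^{-2}(xa_l)'(y/b)$. Since $u,u'\in[1/2,1]$, it follows that
$$|d_l|\le C(l+1)hf,\qquad\int d_l=0, \tag{13}$$
with $C$ absolute.

*Step 2: the two mixtures.* Define laws for $(\gamma_{D,j},\gamma_{Y,j})$ by
$$\mathsf P=w\Gamma_u+(1-w)f\otimes f,\qquad\mathsf P'=w\Gamma_{u'}+(1-w)f\otimes f+w\sum_{l<r}a_l\otimes d_l .$$
The first has a valid pathway and one biased pathway of slope zero. So does the second if $r=0$. If $r\ge1$, the part of $\mathsf P'$ other than $w\Gamma_{u'}$ equals
$$\sum_{l<r}\ \sum_{\pm}\frac{1-w}{2r}\Big(f\pm\frac{a_l}4\Big)\otimes\Big(f\pm\frac{4rw}{1-w}\,d_l\Big).$$

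Since $wh\le2c_0/\log^2p$, (13) shows that every factor lies between $f/2$ and $3f/2$ when $c_0$ is small. This is therefore a mixture of $2r\le K$ pathways of slope zero. Each has weight at least $1/(8r)$ and strength density at most $3f$. Each has direct effects with Gaussian tails and variance at least $1$.

*Step 3: distance between the data distributions.* Let $g=f*\phi$, the $N(0,3)$ density. Fourier transforms give
$$(a_l*\phi)(x)=2^{-l/2}\,2^{-1/2}a_l(x/\sqrt2).$$
This function has norm $2^{-l/2}$ in $L^2(1/f)$. Since $f\le\sqrt{3/2}\,g$, its norm in $L^2(1/g)$ is at most $C2^{-l/2}$. By (13), $|d_l*\phi|\le C(l+1)hg$.

The series $\sum_l(a_l*\phi)\otimes(d_l*\phi)$ thus converges in $L^2(1/(g\otimes g))$, and hence in $L^1$. By (12), the two densities of a noisy observation differ by
$$w\sum_{l\ge r}(a_l*\phi)\otimes(d_l*\phi).$$
The density under $\mathsf P$ is at least $(g\otimes g)/2$. So the chi-square divergence between them satisfies
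$$\chi^2\le Cw^2h^2\Big(\sum_{l\ge r}(l+1)2^{-l/2}\Big)^2\le Cw^2h^2e^{-2r/3}.$$

If $r=\lfloor K/2\rfloor$, use $wh\le2c_0e^{K/6}/\sqrt p$. Otherwise use $wh\le2c_0$ and $e^{-2r/3}\le p^{-4/3}$. In both cases $p\chi^2\le Cc_0^2$. For small $c_0$, the two $p$-fold product laws are therefore within $1/10$ in total variation.

*Step 4: passage to fixed parameters.* Draw the labels and strengths of the $p$ IVs independently from either mixture. This defines two priors on $\theta$, whose marginal data distributions are the product laws of Step 3.

By Chernoff's bound, with probability tending to one, $|\mathcal G_0|\ge v$ and every pathway of the mixture receives at least $\sqrt p$ IVs. Since $K\le\log^2p$, we have $q=O(\log^6p)$. Lemma 4 and a union bound over pathways show that each prior gives $\Theta_0(v)$ probability at least $19/20$, once $L\ge L_0$ and $p\ge p_0$.

Condition both priors on $\Theta_0(v)$. The resulting data distributions are within $1/5$ in total variation, and their causal effects differ by $h$. The two Bayes risks of any estimator then sum to at least $4h/5$, which proves (6).

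A confidence set with coverage at least $3/4$ contains both causal effects, under the first distribution, with probability at least $1-\frac14-\frac14-\frac15=\frac3{10}$. Its expected diameter is thus at least $3h/10$ for some $\theta\in\Theta_0(v)$. ∎
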